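# Wait for Transitivity! Threshold-Free Pairwise Differencing for Grouped Fixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise differencing estimators return a path of adjacency matrices indexed by a threshold. We ask whether the true matrix can be recognized on this path, and show that it can: stop at the first matrix that is transitive and has at most $\sqrt N$ groups. With probability approaching one, this rule never splits a true group, and it returns the true matrix whenever any threshold does. The guarantee is uniform over the number of periods, the group effects and the serial covariance of the errors. It assumes that errors are i.i.d. across the members of a group and linear in smoothly distributed innovations. The proof rests on a new dimension-free inequality: a relation that depends only on the difference of two smoothly distributed vectors cannot be close to a nontrivial equivalence relation.

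**Keywords:** panel data, grouped fixed effects, regularization path, oracle property, random geometric graphs

**JEL Codes:** C14, C23, C38.

## 1 Introduction

Consider a panel generated by the grouped fixed effects model of Bonhomme and Manresa (2015):

$$y_{it}=x_{it}'\theta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1.1}$$

where neither the memberships $g_i^0\in\{1,\dots,G^0\}$ nor the number of groups $G^0$ are known. Mugnier (2022) estimates the matrix $\mathbf W^0=(\mathbb 1\{g_i^0=g_j^0\})_{i,j}$ by $\widehat{\mathbf W}(c)=(\mathbb 1\{D_{ij}\le c\})_{i,j}$, where $D_{ij}$ is a pairwise (PWD) or tetrad (TPWD) differencing statistic. Varying $c$ traces a regularization path. His theory shows that $\widehat{\mathbf W}(c_T)=\mathbf W^0$ with probability approaching one if $c_T$ vanishes at a suitable rate.

A prescribed threshold can miss the truth even when the truth is on the path. In the design $(N,T,G^0)=(500,182,10)$ of his Table 2, the estimator finds 80 groups on average. Yet some threshold gives exactly $\mathbf W^0$ with probability above 0.98.[1] Can one tell, by looking at the path, which of its points is the true one?

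One property of $\mathbf W^0$ is observable: it is transitive. The matrices $\widehat{\mathbf W}(c)$ usually are not, and existing estimators repair them by grouping identical rows or by agglomeration. We instead use transitivity as a stopping rule. This works if noise alone cannot make the matrix transitive while splitting a group. Our main result is that, with high probability, it cannot, except near the start of the path where the graph is very sparse. The selected threshold $\widehat c$ therefore satisfies

$$\Pr\Big(\widehat{\mathbf W}(\widehat c)\ne\mathbf W^0\ \text{ and }\ \widehat{\mathbf W}(c)=\mathbf W^0\text{ for some }c\Big)\to0\tag{1.2}$$

as $N\to\infty$. It thus does as well as a threshold chosen by someone who sees both the data and the true groups. No separation between groups is assumed, $T$ may be fixed or arbitrarily large, and the errors may have long memory or unit roots. If the groups are too close to be recovered, the rule may merge them but does not split them.

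To our knowledge, existing selection rules have no guarantee of this kind. Mugnier (2025), the revised version of the paper above, uses a triad statistic and scales a rate by a residual standard deviation. Its theory requires separated groups, mixing errors, and $T$ growing as a power of $N$. Vogt and Linton (2017) calibrate a threshold from the approximate law of within-group distances. Vogt and Schmid (2021) control the probability of overestimating $G^0$, with errors that are i.i.d. over time, an estimated variance, and $T\to\infty$. Li, Zhu and Zou (2022) cross-validate by splitting the time dimension. Our rule needs no noise scale and no sample splitting. In exchange, we impose smoothness and within-group homogeneity of the errors, which Mugnier (2022) does not.

Partitions in which all within-group distances are below all between-group distances are known as perfect clusterings (see Ackerman and Dasgupta, 2014), and their existence is usually an assumption. We need to know whether they arise by chance. In fixed dimension one can argue that a large sample leaves no wide gaps, as in Hartigan (1981). That argument is unavailable when $T$ is large. The tetrad statistic adds a second difficulty, because it measures distances in a seminorm built from the sample itself.

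We use only translation invariance. Heuristically, if $\{(x,y):x-y\in A\}$ were an equivalence relation, $A$ would be a subgroup, and $\mathbb R^T$ has no proper subgroup of positive measure. Kneser (1956) and Fournier (1977) quantify such statements for Haar measure. Proposition 2.1 does so for smooth probability measures, with a constant that does not depend on the dimension.

Section 2 treats the model without covariates, Section 3 adds covariates, and Section 4 discusses what remains open. The proofs are in the Appendix.

**Notation** We write $[N]=\{1,\dots,N\}$, $y_i=(y_{i1},\dots,y_{iT})'$, and $\overline u$ for the average of the entries of $u$. Group $g$ has $N_g$ members. A graph, or its adjacency matrix with unit diagonal, is *transitive* if it is a disjoint union of cliques, called its *classes*. The *density* of a set of pairs among $m$ vertices is its cardinality divided by $\binom m2$.

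[1] The effects are $10/9$ apart and $\overline v_i-\overline v_j\sim\mathcal N(0,2/182)$. The threshold $(5/9)^2$ succeeds unless some $|\overline v_i-\overline v_j|\ge5/9$. A union bound over the 124,750 pairs gives a probability below 0.02.

## 2 The Case Without Covariates

### 2.1 Model

Let $N\ge4$ and

$$y_i=\alpha^0_{g_i^0}+v_i\in\mathbb R^T,\qquad i\in[N].\tag{2.1}$$

All probabilities are conditional on the memberships and the group effects.

Fix $\Lambda\ge1$. We call a probability measure $\mu$ on $\mathbb R^d$, for any $d$, *regular* if it has a density $e^{-V}$ with $V\in C^\infty$ and

$$-\Lambda I_d\preceq\nabla^2V\preceq\Lambda I_d,\qquad \operatorname{Var}_\mu(f)\le\int|\nabla f|^2d\mu\quad\text{for all Lipschitz }f.\tag{2.2}$$

Products of regular measures are regular with the same $\Lambda$. The standard normal law is regular. After rescaling and for a suitable $\Lambda$, so are the logistic law and any finite location mixture of normals, which may be skewed or multimodal. Throughout, $C$ denotes a finite constant that depends only on $\Lambda$ and may change from line to line.

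**Assumption 1** *Equation (2.1) holds with $v_i=B_{g_i^0}\xi_i$, where the $\xi_i$ are independent, $\xi_i\sim\mu_{g_i^0}$, each $\mu_g$ is regular, and each $B_g$ is an arbitrary matrix with $T$ rows.*

Assumption 1 covers Gaussian errors with arbitrary group-specific covariance matrices. It also covers arbitrary finite linear filters of independent regular innovations.

### 2.2 Threshold-Free Pairwise Differencing Estimation

For nonempty $J\subset[N]$ and $u\in\mathbb R^T$, let

$$H_J(u)=\max_{k\in J}u'y_k,\qquad \rho_J(u)=F\big(u,H_J(u),H_J(-u)\big),\qquad D_{ij}=\rho_{[N]\setminus\{i,j\}}(y_i-y_j).$$

Here $F$ is any real Borel function that is nondecreasing in its last two arguments and satisfies $F(u,a,b)=F(-u,b,a)$. The leading cases are:

- $F=\overline u^2$, the PWD statistic;
- $F=(a+b)/T$, the tetrad statistic $\max_{k,l\notin\{i,j\}}|(y_i-y_j)'(y_k-y_l)|/T$;
- $F=\max(a,b)/T$, the triad statistic of Mugnier (2025).

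Any norm of $y_i-y_j$ is also allowed. Set $\widehat W_{ij}(c)=\mathbb 1\{D_{ij}\le c\}$ for $i\neq j$ and $\widehat W_{ii}(c)=1$.

The identity matrix is transitive, so the start of the path must be excluded. Fix a cap $\overline G$ with $1\le\overline G<N$, by default $\overline G=\sqrt N$. Call $c$ *admissible* if $\widehat{\mathbf W}(c)$ is transitive and has at most $\overline G$ classes. The estimator has two steps.

1. Let $\widehat c$ be the smallest admissible value among the $D_{ij}$. The estimated groups are the $\widehat G$ classes of $\widehat{\mathbf W}(\widehat c)$.
2. Estimate the group effects by least squares given these groups.

The largest $D_{ij}$ is always admissible, so $\widehat c$ exists. The classes of a transitive matrix are its sets of identical rows, so this is Mugnier's (2022) estimator evaluated at $\widehat c$.

To compute $\widehat c$, insert edges in increasing order of $D_{ij}$ and track the sizes $n_b$ of the connected components. The graph is transitive exactly when it has $\sum_b\binom{n_b}2$ edges. Given the $D_{ij}$, this takes $O(N^2\log N)$ operations.

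### 2.3 Statistical Properties

We start with the population inequality behind the method.

**Proposition 2.1** *There exists $\kappa\in(0,1]$, depending only on $\Lambda$, with the following property. Let $\mu$ be regular on $\mathbb R^d$, let $w:\mathbb R^d\to\{0,1\}$ be Borel, and let $p=\iint w(x-y)\,d\mu(x)d\mu(y)$. For every finite family $\mathcal P$ of disjoint Borel sets,*

$$\iint\Big|w(x-y)-\sum_{A\in\mathcal P}\mathbb 1_A(x)\mathbb 1_A(y)\Big|\,d\mu(x)d\mu(y)\ \ge\ \kappa\min(p,1-p).\tag{2.3}$$

The empty family has error $p$, and the family $\{\mathbb R^d\}$ has error $1-p$. Hence no partition improves on the two trivial ones by more than a constant factor, whatever $d$, $p$ and $w$.

Say that an admissible threshold *splits* a set of units if the set meets at least two of its classes. The next proposition is our main result.

**Proposition 2.2** *Let $I\subset[N]$ have $n\ge2$ elements. Suppose that $y_i=a+B\xi_i$ for $i\in I$, where the $\xi_i$ are i.i.d. with a regular law and independent of $(y_k)_{k\notin I}$. Then*

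$$\Pr(\text{some admissible threshold splits }I)\le\varepsilon(n,\overline G):=C\left(\log n\,\sqrt{\overline G/n}+e^{-\sqrt{\log n}/C}\right).\tag{2.4}$$

The bound does not involve $T$, $a$, $B$ or $F$, and the units outside $I$ are unrestricted. For asymptotic statements we let $N\to\infty$ with $\Lambda$ fixed. The number of periods, the group effects, the $B_g$ and the $\mu_g$ may depend on $N$ in any way.

**Assumption 2** *$G^0$ is fixed, $\liminf_N\min_gN_g/N>0$, and $G^0\le\overline G=o(N/\log^2N)$.*

**Corollary 2.3 (Oracle Threshold Selection)** *Let Assumption 1 hold and $G^0\le\overline G$. With probability at least $1-\sum_g\varepsilon(N_g,\overline G)$, where $\varepsilon(1,\overline G):=0$, both of the following hold:*

*(a) every estimated group is a union of true groups, so that $\widehat G\le G^0$;*

*(b) if $\widehat{\mathbf W}(c)=\mathbf W^0$ for some $c$, then $\widehat{\mathbf W}(\widehat c)=\mathbf W^0$.*

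*Under Assumption 2, this probability tends to one.*

By (b), any result showing that some deterministic or data-driven threshold recovers $\mathbf W^0$ transfers to $\widehat c$ under Assumptions 1 and 2. This includes Propositions 2.1 and 2.4 of Mugnier (2022), and hence his limiting distributions. The cap is immaterial over the whole range allowed by Assumption 2.

Not knowing the threshold costs nothing, even in the leading constant, as the next case shows.

**Corollary 2.4 (Sharp Recovery Boundary)** *Let Assumption 2 hold with $G^0\ge2$ and $\alpha^0_{gt}=\alpha^0_g$. Let the $v_i$ be i.i.d. centered Gaussian vectors with $s^2=\operatorname{Var}(\overline v_i)>0$. Use the PWD statistic, and set*

$$\gamma_N=\frac{\min_{g\ne h}|\alpha_g^0-\alpha_h^0|}{s\sqrt{2\log N}}.$$

*If $\liminf\gamma_N>4$, then $\Pr(\widehat{\mathbf W}(\widehat c)=\mathbf W^0)\to1$. If $\limsup\gamma_N<4$, then with probability approaching one no $c$ gives $\widehat{\mathbf W}(c)=\mathbf W^0$.*

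With serially independent errors of fixed variance and fixed group effects, $T$ of order $\log N$ thus suffices.

Proposition 2.2 also gives a partial answer to Mugnier's (2022) question of whether the path can test the grouping assumption. Suppose that heterogeneity is continuous: $y_{it}=\lambda_i'f_t+v_{it}$, with any number of nonrandom factors, and the $(\lambda_i',v_i')'$ are i.i.d. affine images of a regular vector. Taking $I=[N]$ gives $\Pr(\widehat G>1)\le\varepsilon(N,\overline G)$. In a grouped model with $2\le G^0\le\overline G$, we have $\widehat G>1$ whenever $\mathbf W^0$ is on the path. Rejecting when $\widehat G>1$ is therefore a consistent test of smooth heterogeneity against recoverable groups, and it needs no critical value.

### 2.4 Heteroskedasticity Within Groups

Neither smoothness nor homogeneity can simply be dropped from Assumption 1. Take $G^0=T=1$ and the PWD statistic. If $v_i=\pm1$, then $c=0$ is transitive with two classes. If one unit has a sufficiently larger variance than the others, then with high probability a transitive matrix isolates it. Finitely many variance levels are nevertheless harmless, even when they are unobserved.

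**Proposition 2.5** *Use the PWD, tetrad or triad statistic, and let Assumption 2 hold. Modify Assumption 1 to $v_i=\sigma_iB_{g_i^0}\xi_i$, with each $\mu_g$ symmetric about the origin. Suppose that each group is a union of a bounded number of strata, each of size of order $N$, on which $\sigma_i\ge0$ is constant. Then (a) and (b) of Corollary 2.3 hold with probability approaching one.*

## 3 Adding Covariates

Return to model (1.1), with $\theta^0$ of fixed dimension. As in Mugnier (2022), we compute the path from the residuals of a preliminary estimator $\widehat\theta^1$.

**Assumption 3**

*(a) $\|\widehat\theta^1-\theta^0\|=O_p(r_N)$ for a known sequence $r_N>0$.*

*(b) $(x_{i1}',\dots,x_{iT}',v_i')'=a_{g_i^0}+B_{g_i^0}\xi_i$, with $\xi_i$ as in Assumption 1 and arbitrary conformable $a_g$ and $B_g$.*

Part (b) allows covariates that are correlated with the group effects, as well as lagged outcomes. Because $\widehat\theta^1$ depends on all units, we use Le Cam's discretization device (see van der Vaart, 1998, Section 5.7). Let $\widetilde\theta$ round each coordinate of $\widehat\theta^1$ to the nearest multiple of $r_N$. Apply Step 1 to $y_{it}-x_{it}'\widetilde\theta$, then estimate (1.1) by least squares given the estimated groups.

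**Corollary 3.1 (Oracle Estimation)** *Let Assumptions 2 and 3 hold. Then (a) and (b) of Corollary 2.3 hold for the residual path with probability approaching one. If this path contains $\mathbf W^0$ with probability approaching one, then the estimator equals the infeasible least squares estimator based on the true groups, up to labels, with probability approaching one.*

Rounding preserves the rate $r_N$. Hence, for $r_N=T^{-1/2}$, the last condition holds under the assumptions of Proposition 3.1 in Mugnier (2022).

## 4 Conclusion

The pairwise differencing path reveals its own correct threshold. Past its sparse initial stretch, a transitive point does not split true groups, so the first such point is the truth whenever the truth is on the path.

Three limitations remain. The constants in (2.4) are large and the rate is slow, so the bound is not a numerical guarantee at usual sample sizes, and we have not run simulations. We do not cover bounded group sizes or arbitrary unit-specific variances. Finally, the benchmark in (1.2) is exact recovery of $\mathbf W^0$ by thresholding. When no threshold achieves it, the rule may return a single group although other methods would still classify well. Inequality (2.3) is stable under small errors, which suggests studying a rule based on approximate transitivity.

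## A Appendix

### A.1 Proof of Proposition 2.1

The idea is that smoothing $w(x-y)$ in $y$ also smooths it in $x$, whereas the kernel of a partition still jumps in $x$ after being smoothed in $y$.

In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\|\cdot\|_1$ to $L^1(\mu)$. Let $P_t$ be the symmetric Markov semigroup with generator $L=\Delta-\nabla V\cdot\nabla$. On the Sobolev space $H^1(\mu)$, $\|\nabla f\|=\|(-L)^{1/2}f\|$. By (2.2), $-L$ has spectral gap at least one. We use three standard facts.

First, $\nabla^2V\succeq-\Lambda I_d$ implies $\|\nabla P_t\psi\|_\infty^2\le(\Lambda+\frac1{2t})\|\psi\|_\infty^2$. This follows from the reverse local Poincaré inequality (Bakry, Gentil and Ledoux, 2014, Theorem 4.7.2). Since $\langle f-P_tf,\psi\rangle=\int_0^t\langle\nabla f,\nabla P_s\psi\rangle ds$, we obtain, as in Ledoux (1994),

$$\|f-P_tf\|_1\le C\sqrt t\,\|\nabla f\|_1,\qquad f\in H^1(\mu),\ t\le1.\tag{A.1}$$

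Second, the maximal theorem for symmetric Markov semigroups (Stein, 1970, Chapter III) gives, with an absolute constant,

$$\Big\|\sup_{j\ge1}|P_{2^{-j}}f|\Big\|\le C\|f\|.\tag{A.2}$$

Third, let $\partial_k^*\phi=\phi\,\partial_kV-\partial_k\phi$. Integration by parts gives, for $\phi_1,\dots,\phi_d$ in $C_c^\infty$ and then by density in $H^1(\mu)$,

$$\Big\|\sum_k\partial_k^*\phi_k\Big\|^2=\sum_{k,l}\int(\partial_k\phi_l\,\partial_l\phi_k+\phi_k\phi_l\,\partial_{kl}V)\,d\mu\le\sum_k\|(\Lambda-L)^{1/2}\phi_k\|^2.\tag{A.3}$$

Let $\delta$ be the left-hand side of (2.3). Write $K_x(y)=w(x-y)$ and $E_x(y)=\sum_A\mathbb 1_A(x)\mathbb 1_A(y)$. Define $K\psi(x)=\langle K_x,\psi\rangle$ and $E\psi(x)=\langle E_x,\psi\rangle$. Both kernels are binary, so $\int\|K_x-E_x\|^2d\mu(x)=\delta$ and $\int\|K_x\|^2d\mu(x)=p$.

For $\psi\in H^1(\mu)$, $K\psi$ is the convolution of the bounded function $w$ with $\psi e^{-V}\in W^{1,1}(\mathbb R^d)$. Hence $K\psi$ is bounded and $C^1$ with bounded gradient, and

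$$\partial_k(K\psi)(x)=-\langle K_x,\partial_k^*\psi\rangle.\tag{A.4}$$

Discard the null sets in $\mathcal P$. For $A\in\mathcal P$, let $\pi_A=\mu(A)$, $u_A=\mathbb 1_A/\sqrt{\pi_A}$ and $e_A(t)=1-\langle u_A,P_tu_A\rangle$. Then $\|\mathbb 1_A-P_t\mathbb 1_A\|_1=2\pi_Ae_A(t)$. By the spectral theorem,

$$e_A(0+)=0,\qquad e_A(2t)\le2e_A(t),\qquad e_A(1)\ge(1-e^{-1})(1-\pi_A).\tag{A.5}$$

**Step 1: smooth functions cannot jump.** Let $h$ be bounded and $C^1$ with bounded gradient. Let $b\ge3/5$ on $A$ and $b\le2/5$ off $A$. We claim that, for $t\le1$,

$$\pi_Ae_A(t)\le C\big(\|h-b\|^2+\sqrt t\,\|h-b\|\,\|\nabla h\|\big).\tag{A.6}$$

We use a truncation in the manner of De Giorgi. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0.45]$ and to $1$ on $[0.55,\infty)$. Let $f=\chi(h)$ and $Z=\{|h-b|>1/20\}$. Outside $Z$, $f=\mathbb 1_A$ and $\nabla f=0$. By (A.1) and the Cauchy–Schwarz inequality,

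$$2\pi_Ae_A(t)\le2\|f-\mathbb 1_A\|_1+\|f-P_tf\|_1\le2\mu(Z)+C\sqrt{t\,\mu(Z)}\,\|\nabla h\|.$$

Since $\mu(Z)\le400\|h-b\|^2$, (A.6) follows.

**Step 2: (2.3) holds if some $\pi_A>3/5$.** Take $h=K1$ and $b=E1$. Then $b$ is as in Step 1 and $\|h-b\|^2\le\delta$. For a unit vector $a$, (A.4) and $\int\nabla V\,d\mu=0$ give $a'\nabla h(x)=\langle1-K_x,a'\nabla V\rangle$. By (A.3) with constant $\phi_k$, $\|a'\nabla V\|^2\le\Lambda$. Hence $\|\nabla h\|^2\le\Lambda(1-p)$. Using (A.5) and (A.6) with $t=1$,

$$1-p\le\delta+1-\pi_A^2\le\delta+2(1-\pi_A)\le C\big(\delta+\sqrt{\delta(1-p)}\big).$$

Thus $1-p\le C\delta$.

**Step 3: (2.3) holds if all $\pi_A\le3/5$.** We smooth each set at its own scale. By (A.5), $e_A(1)>1/4$. Let $t_A$ be the largest number of the form $2^{-j}$, $j\ge1$, with $e_A(t_A)\le1/4$. Then $e_A(t_A)>1/8$.

Put $\psi_A=P_{t_A}u_A$. The function $b=E\psi_A/\sqrt{\pi_A}$ equals $1-e_A(t_A)\ge3/4$ on $A$, and is at most $e_A(t_A)\le1/4$ elsewhere. Apply (A.6) with $h=K\psi_A/\sqrt{\pi_A}$ and multiply by $\pi_A$:

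$$\pi_A^2\le C\big(\|(K-E)\psi_A\|^2+\|(K-E)\psi_A\|\,\sqrt{t_A}\,\|\nabla K\psi_A\|\big).\tag{A.7}$$

To sum over $A$, we need two bounds. The sets are disjoint, so (A.2) gives, for every $f\in L^2(\mu)$,

$$\sum_A\langle f,\psi_A\rangle^2=\sum_A\langle P_{t_A}f,u_A\rangle^2\le\sum_A\int_A\sup_j|P_{2^{-j}}f|^2d\mu\le C\|f\|^2.$$

Taking $f=K_x-E_x$ and integrating over $x$ yields

$$\sum_A\|(K-E)\psi_A\|^2\le C\delta.\tag{A.8}$$

Next, take vectors $a_A\in\mathbb R^d$ with $\sum_A|a_A|^2=1$, and set

$$\phi_k=\sum_A\sqrt{t_A}\,a_{A,k}\psi_A,\qquad f_{jk}=\sum_{A:\,t_A=2^{-j}}a_{A,k}u_A,\qquad Q_j=2^{-j/2}(\Lambda-L)^{1/2}P_{2^{-j}}.$$

Then $(\Lambda-L)^{1/2}\phi_k=\sum_jQ_jf_{jk}$ and $\sum_{j,k}\|f_{jk}\|^2=1$. The operator $\sum_jQ_j^2$ has norm at most

$$\sup_{\lambda\ge0}\sum_{j\ge1}2^{-j}(\Lambda+\lambda)e^{-2^{1-j}\lambda}\le C.$$

By duality, $\|\sum_jQ_jf_{jk}\|^2\le C\sum_j\|f_{jk}\|^2$. So (A.3) and (A.4) give, for every $x$,

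$$\sum_A\sqrt{t_A}\,a_A'\nabla K\psi_A(x)=-\Big\langle K_x,\sum_k\partial_k^*\phi_k\Big\rangle\le C\|K_x\|.$$

Maximize over $(a_A)$, square, and integrate over $x$:

$$\sum_At_A\|\nabla K\psi_A\|^2\le Cp.\tag{A.9}$$

By (A.7)–(A.9) and the Cauchy–Schwarz inequality, $p\le\delta+\sum_A\pi_A^2\le C(\delta+\sqrt{\delta p})$. Thus $p\le C\delta$. ∎

### A.2 Two Lemmas on Subsamples

For an even Borel $w:\mathbb R^d\to\{0,1\}$ and i.i.d. $\xi_1,\dots,\xi_m$ with regular law $\mu$, let $\Gamma(w)$ be the graph joining $i$ and $j$ when $w(\xi_i-\xi_j)=1$. Its expected density $p$ is the *mean* of $w$. By Hoeffding's bound for U-statistics, its density has variance at most $2p/m$. Let $\operatorname{opt}(\Gamma)$ be the least number of edge insertions and deletions that make $\Gamma$ transitive.

**Lemma A.1** *Let $m\ge4$ and $s=\min(p,1-p)>0$. Then*

$$\Pr\Big(\operatorname{opt}(\Gamma(w))\le\frac{\kappa s}{72}\binom m2\Big)\le\frac{Cp}{ms^2}.$$

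*Proof.* We may assume $ms\ge4/\kappa$, since otherwise the bound exceeds one for large $C$.

The pivot algorithm scans the vertices in some order. Each vertex not yet assigned forms a class with all its unassigned neighbors. For any graph and a uniformly random order, the output disagrees with the graph on at most $3\operatorname{opt}$ pairs in expectation (Ailon, Charikar and Newman, 2008). By exchangeability, the order $1,\dots,m$ gives at most $3\,\mathbb E\operatorname{opt}(\Gamma(w))$ expected disagreements.

We bound these from below by looking at the first $r=\lfloor m/2\rfloor$ steps, an idea used by Bonchi, García-Soriano and Kutzkov (2013). Let $U_0=\mathbb R^d$. Let $A_k=\{x\in U_{k-1}:w(x-\xi_k)=1\}$ if $\xi_k\in U_{k-1}$, and $A_k=\emptyset$ otherwise. Let $U_k=U_{k-1}\setminus A_k$ and

$$z_k=\iint_{U_k\times U_k}w(x-y)\,d\mu(x)d\mu(y)=\mathbb E[\mu(A_{k+1})\mid\xi_1,\dots,\xi_k].$$

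The $A_k$ are disjoint and $z_k$ is nonincreasing, so $\mathbb Ez_r\le1/(r+1)\le2/m\le\kappa s/2$.

Take $i,j>r$. Unless both $\xi_i$ and $\xi_j$ lie in $U_r$, the algorithm puts $i$ and $j$ together exactly when these points lie in the same $A_k$, $k\le r$. Conditional on $\xi_1,\dots,\xi_r$, Proposition 2.1 shows that the pair is a disagreement with probability at least $\kappa s-z_r$. There are $\binom{m-r}2\ge\binom m2/6$ such pairs. Hence

$$\mathbb E\operatorname{opt}(\Gamma(w))\ge\frac{\kappa s}{36}\binom m2.$$

Deleting a vertex lowers $\operatorname{opt}$ by an amount between zero and its degree. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{opt})\le\sum_i\mathbb E\deg(i)^2\le m^3p$. Chebyshev's inequality concludes. ∎

We now work in the setting of Proposition 2.2, treating $(y_k)_{k\notin I}$ as fixed and $n$ as large. Draw a uniformly random $m$-subset $S\subset I$, independently of the data, and put $R=[N]\setminus S$. Let $\mathcal F$ be generated by $S$ and $(y_k)_{k\in R}$. Given $\mathcal F$, the $(\xi_i)_{i\in S}$ are i.i.d. and

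$$w_c(z)=\mathbb 1\{\rho_R(Bz)\le c\}$$

is a fixed even function, nondecreasing in $c$. From here on, the graphs $\Gamma(w)$ are built on $S$.

Let $\widehat\Gamma_c$ be the graph of $\widehat{\mathbf W}(c)$ restricted to $S$. For $i,j\in S$ we have $\rho_R(y_i-y_j)\le D_{ij}$, and we call the pair *altered* if this inequality is strict. Thus $\widehat\Gamma_c\subset\Gamma(w_c)$, and the two graphs differ only on altered pairs.

**Lemma A.2** *Let $4\le m\le n/2$, $p_0,q_0\in[1/n,1/2]$ and $\beta=m\log n/n$. The probability that some $\widehat\Gamma_c$ is transitive with density in $[p_0,1-q_0]$ is at most*

$$C\Big(\frac1{mp_0}+\frac1{mq_0^2}+\beta\log n+\frac\beta{q_0}\Big).$$

*Proof.* We first control the altered pairs. Let

$$\tau(u)=\mu\{z:\ u'(a+Bz)\notin[-H_R(-u),H_R(u)]\}.$$

Among $k$ i.i.d. real variables, the mass strictly above the maximum exceeds $\eta$ with probability at most $(1-\eta)^k$. The set $R$ contains at least $n/2$ units of $I$. So $\Pr(\tau(u)>12\log n/n)\le2n^{-3}$ for each fixed $u$. By independence and a union bound, with probability at least $1-1/n$,

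$$\tau(y_i-y_j)\le12\log n/n\tag{A.10}$$

for all pairs in $S$.

Call a pair *marked* if it is altered and satisfies (A.10). A pair is altered only if some other unit of $S$ projects outside the interval defining $\tau(y_i-y_j)$. Hence, given $\mathcal F$, $\xi_i$ and $\xi_j$, it is marked with probability at most $12\beta$. It suffices to bound the probability that the event in the lemma occurs and all altered pairs are marked.

Condition on $\mathcal F$, and let $p(c)$ be the mean of $w_c$. For a closed interval $J$ containing some $p(c)$, let $w^-$ and $w^+$ be the pointwise infimum and supremum of $\{w_c:p(c)\in J\}$. They are monotone limits, so they are even Borel functions with means in $J$. We treat three kinds of intervals.

*(i) $J=[0,p_0/2]$.* All corresponding $\widehat\Gamma_c$ are contained in $\Gamma(w^+)$. By Chebyshev's inequality, the density of $\Gamma(w^+)$ reaches $p_0$ with probability at most $C/(mp_0)$.

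*(ii) $J=[1-q_0/4,1]$.* A non-edge of $\widehat\Gamma_c$ is a non-edge of $\Gamma(w^-)$ or a marked pair. By Chebyshev's and Markov's inequalities, both sets have density below $q_0/2$, except with probability $C/(mq_0)+C\beta/q_0$.

*(iii) Intermediate intervals.* Let $\epsilon=\kappa/400$. Consider the intervals $[(1-\epsilon)^{j+1}/2,(1-\epsilon)^j/2]$, $j\ge0$, and their mirror images about $1/2$. Keep those that meet $[p_0/2,1-q_0/4]$. Fix one of them, let $p$ be the mean of $w^+$, and let $s=\min(p,1-p)$.

The mean of $w^+-w^-$ is at most $2\epsilon s$. So $\Gamma(w^+)\setminus\Gamma(w^-)$ has density at most $3\epsilon s$, except with probability $C/(ms)$. The marked edges of $\Gamma(w^+)$ have expected density at most $12\beta p$. So their density is at most $\epsilon s$, except with probability $C\beta p/s$.

Outside these exceptions, a transitive $\widehat\Gamma_c$ with $p(c)\in J$ implies

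$$\operatorname{opt}(\Gamma(w^+))\le4\epsilon s\binom m2<\frac{\kappa s}{72}\binom m2.$$

By Lemma A.1, the interval contributes at most $Cp/(ms^2)+C\beta p/s$.

The values of $s$ are geometrically spaced, and there are at most $C\log n$ intervals. Those below $1/2$ contribute at most $C/(mp_0)+C\beta\log n$ in total. Those above $1/2$ contribute at most $C/(mq_0^2)+C\beta/q_0$. ∎

### A.3 Proof of Proposition 2.2

We may assume that $n$ is large in terms of $\Lambda$ and that $\overline G\le n/4$, since otherwise (2.4) is trivial.

Suppose that an admissible $c$ splits $I$. The graph restricted to $I$ is then transitive, with between $2$ and $\overline G$ classes. Their sizes $n_b$ satisfy $\sum_bn_b(n_b-1)\ge n^2/\overline G-n$. So its density $\widehat p$ lies in $[1/(2\overline G),1)$. We distinguish two ranges of $\widehat p$. In each, the threshold is chosen as a function of the data before $S$ is drawn.

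**Step 1: the range $\widehat p\le1-n^{-1/8}$.** Take any fixed graph on $I$ with density $\pi$. The number of its edges inside $S$ has mean $\pi\binom m2$. Its variance is at most $Cm^3\pi$, because disjoint edges are negatively correlated and each edge meets at most $2n$ others. So the induced graph has density at least $\pi/2$, except with probability $C/(m\pi)$. We apply this, given the data, to the graph on $I$ and to its complement. Induced subgraphs of transitive graphs are transitive, so Lemma A.2 applies.

For $\widehat p\le1/2$, take $m=\lceil\sqrt{n\overline G}/\log n\rceil$, $p_0=1/(4\overline G)$ and $q_0=1/4$. This case has probability at most

$$C\big(\overline G/m+m\log^2n/n\big)\le C\log n\,\sqrt{\overline G/n}.$$

For $1/2<\widehat p\le1-n^{-1/8}$, take $m=\lceil\sqrt n\rceil$, $p_0=1/4$ and $q_0=n^{-1/8}/2$. This case has probability at most $Cn^{-1/4}$.

**Step 2: reduction of the range $\widehat p>1-n^{-1/8}$.** Call the units of $I$ outside its largest class *outliers*, and let $k$ be their number. Every unit has at least $k$ non-neighbors in $I$, so $1\le k\le n^{7/8}$.

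Take $m=\lfloor n/20\rfloor$. For $i\in S$, let $\nu_i(c)$ be the fraction of $j\in S\setminus\{i\}$ with $w_c(\xi_i-\xi_j)=0$. Since $\widehat\Gamma_c\subset\Gamma(w_c)$, every non-outlier in $S$ has $\nu_i(c)\le k/(m-1)\le25n^{-1/8}$.

Condition on the data. Let $i$ be an outlier and $j$ a non-outlier, so that $D_{ij}>c$. Fix two indices attaining the two maxima in the definition of $D_{ij}$. The pair is altered only if one of them lies in $S$. Given $i,j\in S$, this has probability at most $2m/n\le1/10$. Therefore

$$\mathbb E[1-\nu_i(c)\mid\text{data},\ i\in S]\le\frac k{n-1}+\frac1{10}\le\frac15,$$

and $\nu_i(c)\ge3/5$ with conditional probability at least $1/2$.

The number of outliers in $S$ with $\nu_i(c)\ge3/5$ thus has mean at least $km/(2n)\ge k/50$, and it is at most $k$. So it is at least $k/100$ with probability at least $1/100$. Consequently, the present range has probability at most $100\Pr(\mathcal E)$, where $\mathcal E$ is the event that, for some $c$ and some $k\in[1,n^{7/8}]$,

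$$|\{i\in S:\nu_i(c)\ge3/5\}|\ge k/100\quad\text{and}\quad|\{i\in S:\nu_i(c)>25n^{-1/8}\}|\le k.$$

**Step 3: moderately remote points are far more likely than very remote ones.** Condition on $\mathcal F$, and define

$$h_c(x)=\int(1-w_c(x-y))\,d\mu(y),\qquad O_c=\{h_c\ge1/2\},\qquad U_c=\{h_c>30n^{-1/8}\}.$$

By (2.2), $V(y+z)+V(y-z)\le2V(y)+\Lambda|z|^2$. The Cauchy–Schwarz inequality then gives, for every Borel set $A$,

$$\mu(A)^2\le e^{\Lambda|z|^2}\mu(A+z)\mu(A-z)\le e^{\Lambda|z|^2}\mu(A+z).$$

Hence $h_c(x+z)\ge e^{-\Lambda|z|^2}h_c(x)^2$. Let $\ell=\lfloor\sqrt{\log n/(64\Lambda)}\rfloor$. Within distance $2\ell$ of $O_c$ we have $h_c\ge n^{-1/16}/4>30n^{-1/8}$. So $U_c$ contains the $2\ell$-neighborhood of $O_c$.

We next use the argument of Gromov and Milman (1983). Suppose that the open $2$-neighborhood $O'$ of a nonempty set $O$ has measure at most $1/2$. Applying (2.2) to $f=(1-\operatorname{dist}(\cdot,O)/2)_+$ gives

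$$\mu(O)/2\le\operatorname{Var}_\mu(f)\le\mu(O')/4.$$

Iterating $\ell$ times and writing $M=2^{\ell/3}$, we obtain, for every $c$,

$$\mu(U_c)\le1/2\quad\Longrightarrow\quad\mu(U_c)\ge M^3\mu(O_c).\tag{A.11}$$

For large $n$, $M>200$ and $50Mn^{-1/8}\le1/2$.

**Step 4: $\mathcal E$ is unlikely.** Let $Z(A)=|\{i\in S:\xi_i\in A\}|$. We claim that, except with probability $24/M$,

$$Z(O_c)\le Mm\,\mu(O_c)\quad\text{and}\quad m\,\mu(U_c)\le M(Z(U_c)+1)\qquad\text{for all }c.\tag{A.12}$$

Both families of sets are monotone in $c$. If the first inequality fails, choose $j\ge0$ with $2^j\le Z(O_c)<2^{j+1}$. The union of all $O_{c'}$ with $m\mu(O_{c'})<2^{j+1}/M$ then contains at least $2^j$ points, while its expected count is at most $2^{j+1}/M$. By Chebyshev's inequality, this has probability at most $8/(M2^j)$.

If the second inequality fails, choose $j\ge0$ with $2^j\le Z(U_c)+1<2^{j+1}$. The intersection of all $U_{c'}$ with $m\mu(U_{c'})>M2^j$ then contains fewer than $2^{j+1}$ points, while its expected count is at least $M2^j$. This has probability at most $4/(M2^j)$. Summing over $j$ proves the claim.

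Apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on each $\xi_i$. Except with probability $2m\exp(-2(m-1)n^{-1/4})$,

$$\max_{i\in S}\sup_c|\nu_i(c)-h_c(\xi_i)|\le n^{-1/8}.\tag{A.13}$$

Suppose that $\mathcal E$, (A.12) and (A.13) all hold. Then $Z(O_c)\ge k/100$ and $Z(U_c)\le k$, so

$$\mu(O_c)\ge\frac k{100Mm}>0,\qquad\mu(U_c)\le\frac{2Mk}m\le\min\Big(\frac12,\ 200M^2\mu(O_c)\Big).$$

This contradicts (A.11), because $M>200$. Hence

$$\Pr(\mathcal E)\le24/M+2m\exp(-2(m-1)n^{-1/4})\le Ce^{-\sqrt{\log n}/C}.$$

Together with Steps 1 and 2, this proves (2.4). ∎

### A.4 Proof of Corollary 2.3

Apply Proposition 2.2 to each true group. With the stated probability, no admissible threshold splits any of them. Then $\widehat{\mathbf W}(\widehat c)\ge\mathbf W^0$ entrywise, which is (a).

Suppose also that $\widehat{\mathbf W}(c)=\mathbf W^0$. Since $G^0\le\overline G<N$, this $c$ is admissible and can be taken among the $D_{ij}$. So $\widehat c\le c$ and $\widehat{\mathbf W}(\widehat c)\le\mathbf W^0$, which gives (b). Under Assumption 2, each $\varepsilon(N_g,\overline G)$ tends to zero. ∎

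### A.5 Proof of Corollary 2.4

Measure lengths in units of $s\sqrt{2\log N}$. In each group, the maximum and minimum of the $\overline v_i$ converge in probability to $1$ and $-1$. So the $\overline y_i$ of each group span an interval of length $2+o_p(1)$.

If $\liminf\gamma_N>4$, then with probability approaching one all gaps between these intervals exceed all their lengths. Some threshold then recovers $\mathbf W^0$, and Corollary 2.3 applies.

Conversely, $\widehat{\mathbf W}(c)=\mathbf W^0$ forces the intervals to have lengths at most $\sqrt c$ and to be more than $\sqrt c$ apart. The two closest groups then jointly span a length of at least $6-o_p(1)$. Their joint span is $\gamma_N+2+o_p(1)$, so this has vanishing probability if $\limsup\gamma_N<4$. ∎

### A.6 Proof of Proposition 2.5

By Proposition 2.2, with probability approaching one no admissible threshold splits a stratum. Take two strata $I_1,I_2$ of one group $g$, with scales $\sigma_1\le\sigma_2$. It remains to rule out a threshold at which $I_2$ is a clique with no edge to $I_1$.

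Let $m=\lfloor N^{1/4}\rfloor$. Fix $m$ pairs in $I_1\times I_2$ and $m$ pairs within $I_2$, all disjoint. Let $S$ be the set of their members and $R=[N]\setminus S$.

For each chosen pair $(i,j)$, the other members of either stratum are exchangeable given $y_i$ and $y_j$. So the maximum of $\pm(y_i-y_j)'y_k$ over these members is attained only inside $S$ with probability $O(m/N)$. Hence, with probability $1-O(m^2/N)$, $D_{ij}=\rho_R(y_i-y_j)$ for all chosen pairs.

Condition on $(y_k)_{k\in R}$. For independent $\xi,\widetilde\xi\sim\mu_g$, let

$$q_l(c)=\Pr\big(\rho_R(B_g(\sigma_l\xi-\sigma_2\widetilde\xi))>c\big),\qquad l=1,2.$$

The function $\rho_R$ is convex for each of the three statistics. The vector $\sigma_1\xi-\sigma_2\widetilde\xi$ is a convex combination of $\sigma_2(\xi-\widetilde\xi)$ and $\sigma_2(-\xi-\widetilde\xi)$, which have the same law. Hence $q_1(c)\le2q_2(c)$ for all $c$.

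By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability approaching one the chosen pairs estimate $q_1$ and $q_2$ to within $0.1$, uniformly in $c$. A threshold of the kind to be ruled out would then give $q_1(c)\ge0.9$ and $q_2(c)\le0.1$, a contradiction. So, with probability approaching one, no admissible threshold splits a group, and we conclude as in Section A.4. ∎

### A.7 Proof of Corollary 3.1

Fix $\eta>0$. By Assumption 3(a), there are deterministic sets $\Theta_N$ of bounded cardinality such that $\Pr(\widetilde\theta\in\Theta_N)\ge1-\eta$ for large $N$.

For fixed $\theta$, the residuals are $\alpha^0_{g_i^0t}+x_{it}'(\theta^0-\theta)+v_{it}$. By Assumption 3(b), they are independent across units, and within each group they are a common affine function of $\xi_i$. Proposition 2.2 and a union bound show that some admissible threshold of the residual path splits a true group with probability at most

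$$\eta+|\Theta_N|\sum_g\varepsilon(N_g,\overline G)=\eta+o(1).$$

Since $\eta$ is arbitrary, (a) and (b) follow as in Section A.4. On the event $\widehat{\mathbf W}(\widehat c)=\mathbf W^0$, the feasible and infeasible regressions have the same regressors up to labels. ∎
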